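\documentclass[runningheads,a4paper]{llncs}

\usepackage{amsmath,amssymb}

\def\E{{\bf E}}
\def\P{{\bf P}}
\def\F{{\mathcal F}}
\def\R{{\mathbb R}}
\def\II{{\bf 1}}
\spnewtheorem{statement}{Statement}{\bfseries}{\itshape}

\begin{document}

\mainmatter

\title{Real Options and Threshold Strategies\\ without the Markov Property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Threshold Strategies without the Markov Property}
\institute{}
\maketitle

\begin{abstract}
We study the investment timing problem in which the present value of a project is an arbitrary continuous adapted process and the discount rate may be random. We obtain necessary and sufficient conditions for a threshold above the investment cost to be optimal from every stopping time. For one-dimensional diffusions they reduce to the criterion of Arkin and Slastnikov. For a regular process on an open interval we prove that thresholds are optimal for all costs below its upper end if and only if a positive increasing convex function of the process, satisfying a growth condition, is a local martingale after discounting. If this holds for two different constant discount rates, the process must be a time-homogeneous diffusion.
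\end{abstract}

\section{Introduction}

The holder of a real option has to decide when to pay a sunk cost $I$ for a project whose present value $X_t$ changes randomly. Since the work of McDonald and Siegel \cite{MS} (see also \cite{DP}), this decision has been modeled by the optimal stopping problem
\begin{equation}\label{problem}
\E\,(X_\tau-I)e^{-\rho\tau}\II_{\{\tau<\infty\}}\to\max_\tau .
\end{equation}
In the classical models it is solved by a threshold strategy: the investor waits until $X_t$ reaches a fixed level $p$.

Arkin and Slastnikov \cite{AS15} asked which processes lead to a solution of this form. They answered the question for regular diffusions $dX_t=a(X_t)dt+\sigma(X_t)dw_t$ with continuous coefficients. Let $\psi$ be the increasing fundamental solution of $\frac12\sigma^2\psi''+a\psi'=\rho\psi$. By \cite[Theorem 2]{AS15}, a threshold $p$ is optimal for all initial states if and only if
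\begin{align}
&(x-I)\psi(p)\le(p-I)\psi(x)\quad\text{for }x<p,\label{as1}\\
&\psi(p)=(p-I)\psi'(p),\label{as2}\\
&a(x)\le\rho(x-I)\quad\text{for }x>p.\label{as3}
\end{align}

Sufficient conditions had been given in \cite{Al}. Threshold rules for diffusions with other payoffs are treated in \cite{CM}, \cite{AS17}, \cite{A20}, \cite{AS21}, and the value of the general stopping problem for a one-dimensional diffusion is characterized in \cite{DK}, \cite{LZ}. Verification theorems for Markov processes with jumps can be found in \cite{MoS}, \cite{CST}.

These results on thresholds presuppose that $X_t$ is itself a Markov process. This leaves out stochastic volatility, regime switching, random interest rates and dependence on the past. For such models one has the general theory of Snell envelopes \cite{J} and of exercise signals \cite{BF}, but the resulting rules may depend on the whole history. It remains to find out when it is enough to compare $X_t$ with a constant.

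In this paper we study that question in the class of continuous adapted processes. We first extend the criterion (\ref{as1})--(\ref{as3}) to this class. In general there is no function $\psi$, and the conditions involve conditional expected discount factors. We then show that, for a regular process, optimality of thresholds on an interval of costs \emph{forces} a deterministic convex function $\psi$ to exist on the corresponding interval of levels. This leads to a complete description of the regular processes on an open interval for which thresholds are optimal at all costs below its upper end. The class contains non-Markov processes. However, a process which belongs to it for two constant discount rates is a diffusion, so in that case the Markov assumption of \cite{AS15} becomes a conclusion. To our knowledge these results are new. Processes with jumps are not considered.

Several ideas in the proofs come from earlier work. Jacka \cite{J} connected smooth pasting with semimartingale local times. Beibel and Lerche \cite{BL} solved stopping problems by factoring out a positive martingale. Differentiation of the option value in the strike, and its duality with a convex fundamental solution, were used for diffusions by Ekstr\"om and Hobson \cite{EH} (see also \cite{Kl}); we apply this device to conditional values, path by path. The last step in the proof of the Markov property is a version of Arbib's martingale characterization of diffusions \cite{Ar}.

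The plan is as follows. Section 2.1 contains the assumptions and two auxiliary facts. The criterion for a single cost is proved in Section 2.2, and an interval of costs is treated in Section 2.3. Section 2.4 gives the main result, the criterion for all costs, with its explicit form for It\^o processes and for the McDonald--Siegel model with random coefficients. Section 2.5 deals with two discount rates.

\section{Investment Timing Problem}

Let $D_t$ be the discount factor. An investor who has not invested before a stopping time $S$ faces the problem
\begin{equation}\label{problemS}
\E\bigl[D_\tau(X_\tau-I)^+\mid\F_S\bigr]\to\max_{\tau\ge S}.
\end{equation}
Stopping times may be infinite, in which case the payoff is zero. The positive part therefore does not change the value of the problem: instead of investing at a loss, one can refrain from investing. We look for a threshold which solves (\ref{problemS}) for every $S$. This is the counterpart of optimality for all initial states in a Markov model.

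\subsection{Mathematical Assumptions}

The filtered space $(\Omega,\F,\{\F_t\},\P)$ satisfies the usual conditions. The process $X_t$ is real-valued, continuous and adapted, and $X_0$ is non-random. The filtration may be larger than the one generated by $X$. We put $D_t=\exp(-\int_0^t\rho_s\,ds)$, where $\rho_t>0$ is progressively measurable and locally integrable, and $\int_0^\infty\rho_s\,ds=\infty$. Any product containing $D_\infty=0$ is zero. Relations at a stopping time $S$ are understood a.s.\ on $\{S<\infty\}$.

For a level $p$ define
\begin{gather*}
\tau_p(S)=\inf\{t\ge S:X_t\ge p\},\qquad T_p(S)=\inf\{t\ge S:X_t=p\},\qquad T_p=T_p(0),\\
u_S(p)=D_S^{-1}\E[D_{\tau_p(S)}\mid\F_S],\qquad V_S(p,I)=(X_S\vee p-I)\,u_S(p).
\end{gather*}
By continuity of paths, $V_S(p,I)$ is the value at time $S$ of investing at $\tau_p(S)$. The factor $u_S(p)$ does not increase in $p$. It equals $1$ on $\{X_S\ge p\}$ and is less than $1$ on $\{X_S<p\}$. Since $\tau_p(S)=\tau_p(\tau_q(S))$ for $q\le p$,
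\begin{equation}\label{chain}
D_Su_S(p)=\E\bigl[D_{\tau_q(S)}\,u_{\tau_q(S)}(p)\mid\F_S\bigr],\qquad q\le p.
\end{equation}

A threshold $p$ is called \emph{optimal for the cost $I$} if
\begin{equation}\label{opt}
\E\bigl[D_\tau(X_\tau-I)^+\mid\F_S\bigr]\le D_SV_S(p,I)\quad\text{for all stopping times }S\le\tau.
\end{equation}
Taking $\tau=S$ and $\tau=\tau_q(S)$, we then have
\begin{equation}\label{compare}
(X_S-I)^+\le V_S(p,I),\qquad V_S(q,I)\le V_S(p,I)\quad\text{for every }q.
\end{equation}

A family $\Psi_S$ of finite nonnegative $\F_S$-measurable variables is called \emph{excessive} if $\E[D_\tau\Psi_\tau\mid\F_S]\le D_S\Psi_S$ whenever $S\le\tau$.

\begin{statement}\label{st1}
\emph{i)} A threshold $p>I$ is optimal for $I$ if and only if the family $V_S(p,I)$ is excessive and $V_S(p,I)\ge X_S-I$ for all $S$.

\emph{ii)} Let $H$ be continuous, concave and nondecreasing on $[0,\infty)$, with $H(0)=0$. If $\Psi_S$ is excessive, then so is $H(\Psi_S)$.
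\end{statement}

\begin{proof}
i) The two properties give (\ref{opt}) at once. Conversely, if $p$ is optimal and $\tau'=\tau_p(\tau)$, then
$\E[D_\tau V_\tau(p,I)\mid\F_S]=\E[D_{\tau'}(X_{\tau'}-I)^+\mid\F_S]\le D_SV_S(p,I)$. The second property is in (\ref{compare}).

ii) Put $\lambda=D_\tau/D_S\in[0,1]$. Then $\lambda H(z)\le H(\lambda z)$, and Jensen's inequality gives
$\E[\lambda H(\Psi_\tau)\mid\F_S]\le H(\E[\lambda\Psi_\tau\mid\F_S])\le H(\Psi_S)$. \qed
\end{proof}

Part ii) will be applied to one particular function. Let $p>I$, and let $\psi>0$ be a continuous, strictly increasing, convex and unbounded function on an interval with left end $p$. Put
\begin{equation}\label{Hp}
H_p(z)=\begin{cases}(p-I)z/\psi(p),&0\le z\le\psi(p),\\ \psi^{-1}(z)-I,&z\ge\psi(p).\end{cases}
\end{equation}
Both pieces are concave and increasing, and they agree at $\psi(p)$. Comparing their slopes there, we see that $H_p$ is concave provided that
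\begin{equation}\label{Hconc}
\psi(p)\le(p-I)\psi'(p+0).
\end{equation}

We call $X$ \emph{regular} if it takes values in an interval with end points $-\infty\le l<r\le\infty$, starts in $(l,r)$, and for all stopping times $S$ and all $y\in(l,r)$
\[
\P(T_y(S)<\infty\mid\F_S)>0\quad\text{on }\{l<X_S<r\}.
\]
For a diffusion this is the usual notion. If, in addition, $X$ never takes the values $l$ and $r$, we say that it is \emph{regular on $(l,r)$}. Thresholds for a regular process are taken from $[l,r)$, where $p=l$ means immediate investment.

\begin{statement}\label{st2}
Let $X$ be regular and let $p$ be optimal for $I$. Then $x>I$ for every $x\in(l,r)$ with $x\ge p$. If $p'$ is optimal for a cost $I'>I$, then $p'\ge p$.
\end{statement}

\begin{proof}
Apply (\ref{compare}) at $S=T_x$. It gives first $x\ge I$, and then $x-I\ge(q-I)u_S(q)>0$ for $q\in(x,r)$.

Suppose that $p'<y<p$, and take $S=T_y$. By (\ref{compare}), $y-I\le(p-I)u_S(p)$ and $(p-I')u_S(p)\le y-I'$. Adding these we get $u_S(p)\ge1$, which is impossible. \qed
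\end{proof}

Standard facts on optional and dual predictable projections are taken from \cite[Chapter VI]{DM}. We write $L^x_t$ for the right local time of a continuous semimartingale $X$; the measure $dL^x_t$ is carried by $\{t:X_t=x\}$. If $f$ is locally a difference of convex functions, the It\^o--Tanaka formula \cite[Chapter VI]{RY} reads
\begin{equation}\label{IT}
f(X_t)=f(X_0)+\int_0^tf'(X_s-0)\,dX_s+\frac12\int L^x_t\,f''(dx).
\end{equation}

\subsection{Optimality of a Threshold Strategy for a Given Cost}

In this section $X$ need not be regular or a semimartingale. Fix $p>I$. We first define the quantity which replaces $\psi'(p)/\psi(p)$ in the smooth-pasting condition (\ref{as2}).

Let $\theta_t=\inf\{s>t:X_s\ge p\}$. The process $C_t=D_{\theta_0}-D_{\theta_t}$ is bounded, nondecreasing and right-continuous, though in general not adapted. Let $B$ be its dual predictable projection, and put
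\[
K_t=\int_{(0,t]}D_s^{-1}\II_{\{X_s=p\}}\,dB_s .
\]
Thus $K$ measures the expected loss from discounting caused by stays at the level $p$ and by excursions below it.

\begin{theorem}\label{th1}
A threshold $p>I$ is optimal for the cost $I$ if and only if $(X_t-p)^+$ is a semimartingale and, with $A$ denoting its continuous finite variation part,
\begin{align}
&X_t-I\le(p-I)u_t(p)\quad\text{a.s. on }\{X_t<p\},\text{ for every }t\ge0;\label{c1}\\
&\II_{\{X_t=p\}}\,dA_t\le(p-I)\,dK_t;\label{c2}\\
&\II_{\{X_t>p\}}\,dA_t\le\II_{\{X_t>p\}}\,\rho_t(X_t-I)\,dt.\label{c3}
\end{align}
The last two inequalities are between measures on $(0,\infty)$ and hold a.s.
\end{theorem}

\begin{proof}
Let $Z$ be the optional projection of $D_{\theta_t}$. It is right-continuous with left limits, $Z_S=\E[D_{\theta_S}\mid\F_S]$ for every stopping time $S$, and $Z+B$ is a martingale.

The sets $\{X<p\}$ and $\{X>p\}$ are predictable and open in $t$. On the first, $\theta$ is locally constant, so $dC=0$. On the second, $\theta_t=t$, so $dC_t=\rho_tD_t\,dt$. Consequently
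\[
dB_t=D_t\bigl(\rho_t\II_{\{X_t>p\}}dt+dK_t\bigr).
\]

Put $Y=(X-p)^+$ and $\Phi=(p-I)Z+DY\ge0$. Suppose that $Y$ is a semimartingale. On any time interval where $X<p$, it is constant, hence so are its quadratic variation, its martingale part and $A$. The predictable finite variation part $G$ of $\Phi$ is therefore given by
\begin{equation}\label{drift}
D_t^{-1}dG_t=\II_{\{X_t>p\}}\bigl[dA_t-\rho_t(X_t-I)dt\bigr]+\bigl[\II_{\{X_t=p\}}dA_t-(p-I)dK_t\bigr].
\end{equation}
The two terms are carried by disjoint sets. So $G$ is nonincreasing if and only if (\ref{c2}) and (\ref{c3}) hold.

Next we show that (\ref{c1}) implies
\begin{equation}\label{PhiV}
\Phi_S=D_SV_S(p,I)\ge D_S(X_S-I)\quad\text{for every stopping time }S.
\end{equation}
Indeed, by (\ref{c1}) at rational times and by right-continuity, almost surely
\begin{equation}\label{path}
(p-I)Z_t\ge D_t(X_t-I)\quad\text{for all $t$ such that }X_t<p.
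\end{equation}
The times $\theta_S$ and $\tau_p(S)$ differ only on the event $\{S<\infty,\ X_S=p,\ \theta_S>S\}\in\F_S$. On this event $Z_S=\E[D_{\theta_S}\mid\F_S]<D_S$. But $X<p$ on $(S,\theta_S)$, so letting $t\downarrow S$ in (\ref{path}) gives $Z_S\ge D_S$. The event is therefore null, and $Z_S=D_Su_S(p)$. Together with (\ref{path}) this yields (\ref{PhiV}).

i) Let the conditions of the theorem hold. Then $\Phi$ is a nonnegative local supermartingale with bounded initial value, hence a supermartingale. By optional sampling and (\ref{PhiV}), the family $V_S(p,I)$ is excessive and dominates $X_S-I$. By Statement \ref{st1}, $p$ is optimal.

ii) Let $p$ be optimal. Then (\ref{c1}) follows from (\ref{compare}). By (\ref{PhiV}) and Statement \ref{st1}, $\Phi$ is a right-continuous supermartingale. Hence $Y=(\Phi-(p-I)Z)/D$ is a semimartingale. By uniqueness of the Doob--Meyer decomposition, $G$ is nonincreasing, which gives (\ref{c2}) and (\ref{c3}). \qed
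\end{proof}

\begin{remark}\label{rem1}
Theorem \ref{th1} contains the criterion of \cite{AS15}. For the diffusion in the Introduction, $u_t(p)=\psi(X_t\wedge p)/\psi(p)$ and $Z_t=D_tu_t(p)$. Formula (\ref{IT}) gives
\[
dA_t=\II_{\{X_t>p\}}a(X_t)\,dt+\frac12\,dL^p_t,\qquad dK_t=\frac{\psi'(p)}{2\psi(p)}\,dL^p_t .
\]
By regularity and continuity, (\ref{c1}) becomes (\ref{as1}) and (\ref{c3}) becomes (\ref{as3}). Condition (\ref{c2}) becomes $\psi(p)\le(p-I)\psi'(p)$. The opposite inequality follows from (\ref{as1}) as $x\uparrow p$, and we obtain (\ref{as2}).
\end{remark}

\subsection{Threshold Strategies for an Interval of Costs}

In Theorem \ref{th1} the factor $u_t(p)$ may depend on the whole past. We now show that this dependence disappears, between the extreme thresholds, if thresholds remain optimal when the cost varies.

We say that $X$ \emph{admits the function $\psi$ on $[p_0,p_1]\subset(l,r)$} if $\psi$ is non-random, positive, continuous, strictly increasing and convex on $[p_0,p_1]$, and
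\begin{equation}\label{ratio}
u_S(q)=\frac{\psi(X_S)}{\psi(q)}\quad\text{on }\{p_0\le X_S\le q\}
\end{equation}
for all $q\in[p_0,p_1]$ and all stopping times $S$. Taking $S=T_x$ shows that $\psi$ is unique up to a constant factor.

\begin{statement}\label{st3}
Let $X$ be regular, let $I_0<I_1$, and let $J$ be a dense subset of $[I_0,I_1]$ containing both ends. Suppose that each cost $c\in J$ has an optimal threshold $p(c)$. If $p_0>l$ and $p(I_0)\le p_0\le p_1:=p(I_1)$, then $X$ admits a function $\psi$ on $[p_0,p_1]$.
\end{statement}

\begin{proof}
We may take $J$ countable. By Statement \ref{st2}, $p(\cdot)$ is nondecreasing on $J$ and $p_1>I_1$. Extend $p(\cdot)$ to a nondecreasing function on $[I_0,I_1]$. Fix $S$ and put
\[
W(c)=\sup_{j\in J}\ \bigl(X_S\vee p(j)-c\bigr)\,u_S(p(j)),\qquad I_0\le c\le I_1 .
\]
This random function is convex, nonincreasing and Lipschitz. Outside one null set we have $u_S(p_1)>0$ on $\{p_0\le X_S\le p_1\}$ and, by (\ref{compare}), the supremum is attained at $j=c$ for every $c\in J$.

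Fix such an $\omega$ with $x=X_S(\omega)\in[p_0,p_1]$. For $c\in J$,
\[
x\vee p(c)-c\ \ge\ W(c)\ \ge\ W(I_1)=(p_1-I_1)u_S(p_1)>0 .
\]
Applied to $S=T_{p_0}$, this shows that the non-random function $p_0\vee p(c)-c$ is bounded below on $J$ by some $\delta>0$. By monotonicity of $p(\cdot)$, the same bound holds on $[I_0,I_1]$.

For $c\in J$ the number $-u_S(p(c))=-W(c)/(x\vee p(c)-c)$ is the slope of a supporting line to $W$ at $c$. For almost every $c\in(I_0,I_1)$, the function $W$ is differentiable and $p(\cdot)$ is continuous at $c$. Approaching such a point along $J$, we get
\[
W'(c)=-\frac{W(c)}{x\vee p(c)-c}.
\]
Also $W(I_0)=x-I_0$, because $x\ge p(I_0)$. Neither the equation nor the initial value depends on $\omega$ except through $x$. Hence $W(I_1)=\psi(x)$, where
\[
\psi(x)=(x-I_0)\exp\Bigl(-\int_{I_0}^{I_1}\frac{dc}{x\vee p(c)-c}\Bigr).
\]
Since $\psi(p_1)=p_1-I_1$, this is (\ref{ratio}) for $q=p_1$. For other $q\in[p_0,p_1]$, formula (\ref{chain}) now gives
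\begin{equation}\label{chain2}
\psi(p_1)u_S(p_1)=\psi(q)u_S(q)\quad\text{on }\{X_S\le q\},
\end{equation}
and (\ref{ratio}) follows.

It remains to check the shape of $\psi$. Let $k(x)=\sup\{c\in[I_0,I_1]:p(c)\le x\}$. This function is nondecreasing and $x-k(x)\ge\delta$. The function $\log\psi$ is Lipschitz, with right derivative
\begin{equation}\label{logder}
\frac1{x-I_0}+\int_{I_0}^{k(x)}\frac{dc}{(x-c)^2}=\frac1{x-k(x)}>0 .
\end{equation}
Let $x,y\in[p_0,p_1]$ and $y>k(x)$. Whether $y>x$ or $y<x$, monotonicity of $k$ gives
\[
\log\frac{\psi(y)}{\psi(x)}=\int_x^y\frac{dz}{z-k(z)}\ge\int_x^y\frac{dz}{z-k(x)}=\log\frac{y-k(x)}{x-k(x)} .
\]
Thus $\psi(y)\ge\psi(x)(y-k(x))/(x-k(x))$, and for $y\le k(x)$ this is trivially true. So $\psi$ has a supporting line at every point and is convex. \qed
\end{proof}

\begin{theorem}\label{th2}
Let $X$ be regular, and let $p_0,p_1\in(l,r)$ be optimal for the costs $I_0<I_1$, respectively. The following are equivalent:

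\emph{(a)} the costs which have an optimal threshold are dense in $(I_0,I_1)$;

\emph{(b)} every cost in $(I_0,I_1)$ has an optimal threshold;

\emph{(c)} $X$ admits a function $\psi$ on $[p_0,p_1]$.

\noindent In this case the optimal thresholds for $I\in(I_0,I_1)$ are exactly the points of maximum of $h(x)=(x-I)/\psi(x)$ on $[p_0,p_1]$.
\end{theorem}

\begin{proof}
Clearly (b) implies (a), and (a) implies (c) by Statement \ref{st3}. Assume (c) and fix $I\in(I_0,I_1)$.

i) An optimal threshold for $I$ lies in $[p_0,p_1]$ by Statement \ref{st2}. It maximizes $h$ there, because $V_S(q,I)=h(q)\psi(p_0)$ for $S=T_{p_0}$.

ii) Let $p$ be a point of maximum of $h$, which exists by continuity. Then $h(p)\ge h(p_1)>0$, so $p>I$. Normalize $\psi$ by $\psi(p_1)=p_1-I_1$, and put $\psi(x)=x-I_1$ for $x>p_1$.

The family $\Psi_S=V_S(p_1,I_1)$ is excessive. By (\ref{ratio}) and its consequence (\ref{chain2}),
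\[
\Psi_S=\psi(X_S)\ \text{ on }\{X_S\ge p_0\},\qquad \Psi_S=\psi(q)u_S(q)\ \text{ on }\{X_S\le q\}
\]
for $q\in[p_0,p_1]$. Now (\ref{compare}) at $S=T_x$ gives $\psi(x)\ge x-I_1$ on $[p_0,p_1]$, with equality at $p_1$. Hence the extended function $\psi$ is convex. As $(x-I)/(x-I_1)$ decreases for $x\ge p_1$, the point $p$ maximizes $h$ on $[p_0,\infty)$, so (\ref{Hconc}) holds. By Statement \ref{st1}, the family $V_S(p,I)=H_p(\Psi_S)$ is excessive.

This family equals $X_S-I$ on $\{X_S\ge p\}$. On $\{p_0\le X_S<p\}$ it equals $h(p)\psi(X_S)\ge X_S-I$. On $\{X_S<p_0\}$ the optimality of $p_0$ gives
\begin{align*}
V_S(p,I)&=h(p)\psi(p_0)u_S(p_0)\ge(p_0-I)u_S(p_0)\\
&\ge V_S(p_0,I_0)-(I-I_0)\ge X_S-I .
\end{align*}
So $p$ is optimal, and (b) holds. \qed
\end{proof}

The next example shows that Theorem \ref{th1} covers processes which admit no function $\psi$ on the whole state space. It also shows that optimality of thresholds outside a short interval of costs does not imply their optimality inside it.

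\begin{example}
Let $\rho=1/2$ and $I_0<I_1$. Take a smooth function $\eta\not\equiv0$ with compact support in $(I_0+1,I_1+1)$, independent Wiener processes $w,\tilde w$, and a small $\varepsilon>0$. Put
\[
v(x,y)=e^x+\varepsilon\eta(x)\sin y,\quad a=\frac{v-v_{xx}-v_{yy}}{2v_x},\quad dX_t=a(X_t,\tilde w_t)\,dt+dw_t .
\]
The drift is smooth, vanishes for $x\notin{\rm supp}\,\eta$, and is uniformly $O(\varepsilon)$. By Girsanov's theorem $X$ is regular on $\R$. By It\^o's formula $e^{-t/2}v(X_t,\tilde w_t)$ is a local martingale.

Let $I\notin(I_0,I_1)$ and $p=I+1$. Optional stopping gives $u_S(p)=e^{-p}v(X_S,\tilde w_S)$ on $\{X_S\le p\}$. As in Remark \ref{rem1}, $K=L^p/2$, so (\ref{c2}) holds with equality. Condition (\ref{c3}) holds once $|a|\le1/2$. Condition (\ref{c1}) follows from
\[
e^{x-p}-1-(x-p)\ge\varepsilon e^{-p}|\eta(x)|,\qquad x<p .
\]
If $I\le I_0$, the right-hand side is zero. If $I\ge I_1$, the left-hand side is bounded away from zero on ${\rm supp}\,\eta$, uniformly in $I$. Thus, for one small $\varepsilon$, the threshold $I+1$ is optimal for every $I\notin(I_0,I_1)$.

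However, $u_{T_x}(I_1+1)$ is not constant when $\eta(x)\ne0$ and $x\ne X_0$, since the law of $\tilde w_{T_x}$ has no atoms (Girsanov's theorem again). By Theorem \ref{th2}, $(I_0,I_1)$ contains an open interval of costs for which no threshold is optimal.
\end{example}

\subsection{Processes with Optimal Threshold Strategies for All Costs}

We say that a regular process has the \emph{threshold property} if every real cost $I<r$ has an optimal threshold in $[l,r)$. For $I\ge r$ the project is never profitable.

\begin{theorem}\label{th3}
Let $X$ be regular on $(l,r)$. It has the threshold property if and only if there is a strictly increasing convex function $\psi:(l,r)\to(0,\infty)$ such that
\begin{align}
&D_t\,\psi(X_t)\ \text{ is a local martingale};\label{m1}\\
&\sup_{l<x<r}\Bigl(x-\frac{\psi(x)}{\psi'(x+0)}\Bigr)=r.\label{m2}
\end{align}
In this case, for all $q\in(l,r)$ and all $S$,
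\begin{equation}\label{ratio2}
u_S(q)=\psi(X_S)/\psi(q)\quad\text{on }\{X_S\le q\},
\end{equation}
and a threshold $p\in(l,r)$ is optimal for $I$ if and only if
\begin{equation}\label{paste}
(p-I)\psi'(p-0)\le\psi(p)\le(p-I)\psi'(p+0).
\end{equation}
\end{theorem}

\begin{proof}
Since $X$ is continuous and stays in $(l,r)$, we have $T_q\to\infty$ as $q\uparrow r$.

i) Let $p(I)$ be an optimal threshold for each $I<r$. By Statement \ref{st2}, $p(\cdot)$ is nondecreasing and $p(I)\ge I$, so $p(I)\to r$ as $I\uparrow r$.

Also $p(I)\to l$ as $I\to-\infty$. Otherwise $p(I)\ge y>l$ for all $I$. Take $x\in(l,y)$, $S=T_x$ and any $I'<r$. For $I<I'$, (\ref{compare}) gives $x-I\le(p(I')-I)u_S(y)$. Letting $I\to-\infty$ we get $u_S(y)\ge1$, a contradiction.

By Statement \ref{st3}, $X$ therefore admits a function $\psi$ on every compact subinterval of $(l,r)$. These functions agree up to constant factors. They define one positive strictly increasing convex function on $(l,r)$ satisfying (\ref{ratio2}). For $q>X_0$ this identity gives
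\[
D_{t\wedge T_q}\psi(X_{t\wedge T_q})=\psi(q)\,\E[D_{T_q}\mid\F_{t\wedge T_q}],
\]
which proves (\ref{m1}).

Let $p\in(l,r)$ be optimal for $I$, and let $h(x)=(x-I)/\psi(x)$. Applying (\ref{compare}) at $S=T_{p\wedge q}$, we get $h(q)\le h(p)$ for every $q\in(l,r)$. Hence $h'(p-0)\ge0\ge h'(p+0)$, which is (\ref{paste}). Put $k(x)=x-\psi(x)/\psi'(x+0)$. For $I\in(l,r)$ we have shown that $I\le k(p(I))<r$, and (\ref{m2}) follows.

ii) Let $\psi$ satisfy (\ref{m1}) and (\ref{m2}). A nonnegative local martingale is a supermartingale, so $\psi(X_S)$ is excessive. On $\{X_S\le q\}$ we have $D_t\psi(X_t)\le D_t\psi(q)$ for $S\le t\le\tau_q(S)$, and $D_t\to0$. Optional stopping and bounded convergence give (\ref{ratio2}). In particular $\psi(X_0)/\psi(q)=\E D_{T_q}\to0$ as $q\uparrow r$, so $\psi$ is unbounded.

Suppose that $p$ satisfies (\ref{paste}). Then $p>I$, the function $H_p$ is concave, and $V_S(p,I)=H_p(\psi(X_S))$ is excessive. Moreover, $x\mapsto\psi(p)(x-I)/(p-I)$ is a supporting line to $\psi$ at $p$, whence $H_p(\psi(x))\ge x-I$. By Statement \ref{st1}, $p$ is optimal.

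Now fix $I<r$ and put $p=\inf\{x\in(l,r):k(x)\ge I\}$. By (\ref{m2}), $p<r$. If $p>l$, then $k(p-0)\le I\le k(p)$, because $k$ is right-continuous with left limits. This is (\ref{paste}), so $p$ is optimal.

If $p=l$, take $x_n\downarrow l$ with $k(x_n)\ge I$. Then $x_n>I$ and (\ref{Hconc}) holds at $x_n$, so $H_{x_n}(\psi(X_S))$ is excessive. Hence, for $S\le\tau$,
\[
\E\bigl[D_\tau(X_\tau-I)\II_{\{X_\tau\ge x_n\}}\mid\F_S\bigr]\le D_S(X_S-I)\quad\text{on }\{X_S\ge x_n\}.
\]
By monotone convergence, the threshold $l$ is optimal. \qed
\end{proof}

For It\^o processes the criterion becomes a relation between the coefficients.

\begin{corollary}\label{cor1}
Let $X$ be regular on $(l,r)$ and $dX_t=a_t\,dt+\sigma_t\,dw_t$, where $a_t,\sigma_t$ are progressively measurable and $\sigma_t\ne0$ $dt\times d\P$-a.e. Then $X$ has the threshold property if and only if there is a positive strictly increasing convex function $\psi$ with locally absolutely continuous derivative which satisfies \emph{(\ref{m2})} and
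\begin{equation}\label{ode}
\tfrac12\sigma_t^2\,\psi''(X_t)+a_t\,\psi'(X_t)=\rho_t\,\psi(X_t)\qquad dt\times d\P\text{-a.e.}
\end{equation}
In this case $p\in(l,r)$ is optimal for $I$ if and only if $\psi(p)=(p-I)\psi'(p)$.
\end{corollary}

\begin{proof}
If $\psi'$ is locally absolutely continuous, then (\ref{m1}) is equivalent to (\ref{ode}), by (\ref{IT}) and the occupation times formula. So we need only show that (\ref{m1}) makes the measure $\psi''$ absolutely continuous. By (\ref{m1}) and (\ref{IT}),
\[
\frac12\int L^x_t\,\psi''(dx)=\int_0^t\bigl[\rho_s\psi(X_s)-a_s\psi'(X_s-0)\bigr]ds .
\]
Let $E$ be a Borel set of Lebesgue measure zero. Since $\sigma_t\ne0$, the process spends zero time in $E$. Integrating $\II_E(X_t)$ against both sides, we get $\int_EL^x_\infty\,\psi''(dx)=0$ a.s. It remains to check that $\E L^x_\infty>0$ for each $x\in(l,r)$.

Put $f(z)=\psi(x)-\psi(z\wedge x)\ge0$. By (\ref{IT}),
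\[
df(X_t)=-\II_{\{X_t\le x\}}\,d\psi(X_t)+\tfrac12\psi'(x+0)\,dL^x_t .
\]
The drift of $\psi(X_t)$ is positive. So if $L^x\equiv0$, then $f(X_t)$ is a nonnegative supermartingale and stays at zero after $T_x$. Then $X$ cannot fall below $x$ after $T_x$, contrary to regularity. \qed
\end{proof}

In a scale-invariant model a single cost is enough, provided that all initial values are considered.

\begin{corollary}\label{cor2}
Let $\xi$ be regular on $(0,\infty)$ with $\xi_0=1$, and let $I,p>0$. The threshold $p$ is optimal for the cost $I$ and all the processes $X_t=x\xi_t$, $x>0$, if and only if $p=\beta I/(\beta-1)$ for some $\beta>1$ such that $D_t\xi_t^{\beta}$ is a local martingale.
\end{corollary}

\begin{proof}
After division by $x$, the first property means that $p(c)=cp/I$ is optimal for the process $\xi$ and every cost $c>0$. If this holds, then $p>I$ by Statement \ref{st2}. Apply Statement \ref{st3} to compact intervals of positive costs. There $k(z)=zI/p$, so (\ref{logder}) shows that $\psi(z)$ is proportional to $z^\beta$ with $\beta=p/(p-I)$. This gives (\ref{ratio2}), and (\ref{m1}) follows as in the proof of Theorem \ref{th3}. The converse is Theorem \ref{th3} with $\psi(z)=z^\beta$. \qed
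\end{proof}

\begin{example}\label{ex2}
Consider the McDonald--Siegel model with random coefficients, $d\xi_t=\xi_t(\alpha_t\,dt+\sigma_t\,dw_t)$. Let $\alpha_t$ be bounded and let $\sigma_t$ lie between two positive constants. Then $\xi$ is regular on $(0,\infty)$, by Girsanov's theorem and a time change. By Corollary \ref{cor2}, a threshold $p>0$ is optimal for a given cost $I>0$ and all initial values if and only if $p=\beta I/(\beta-1)$, where $\beta>1$ is a \emph{constant} satisfying
\[
\tfrac12\sigma_t^2\beta(\beta-1)+\alpha_t\beta=\rho_t\qquad dt\times d\P\text{-a.e.}
\]
If $\alpha$ and $\rho$ are constant, this forces $\sigma_t^2$ to be constant. On the other hand, let $\rho$ be constant, $\sigma_t=2+\sin\tilde w_t$ with an independent Wiener process $\tilde w$, and $\alpha_t=(\rho-\sigma_t^2)/2$. Then $\xi$ has the threshold property with $\psi(z)=z^2$, although its volatility is not a function of $\xi_t$.
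\end{example}

\subsection{Threshold Strategies and the Markov Property}

In this section discount rates are constant. We call $X$ a \emph{diffusion} if there is a regular time-homogeneous continuous strong Markov family $\{\P^x\}$ on $(l,r)$ such that, for every stopping time $S$, the conditional law of $X_{S+\cdot}$ given $\F_S$ is $\P^{X_S}$.

We use the following classical facts (see \cite[Chapters 4, 5]{IM}, \cite[Chapter II]{BS}). A Wiener process on an interval, time-changed by the inverse of $\int\ell^y_u\,m(dy)$, is a diffusion; here $\ell$ is its local time and $m$ is a Radon measure charging every open subinterval. Further, for a diffusion and any $\rho>0$ there is a positive, continuous, strictly increasing function $\psi_\rho$ satisfying (\ref{m1}) and (\ref{ratio2}). Its right and left derivatives $\psi_\rho^{\pm}$ with respect to the scale function are positive and finite, and
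\begin{equation}\label{feller}
d\psi_\rho^+=\rho\,\psi_\rho\,d\mu,
\end{equation}
where $\mu$ is the suitably normalized speed measure.

By Example \ref{ex2}, the threshold property at one discount rate does not make $X$ a diffusion. Two rates do.

\begin{theorem}\label{th4}
Let $X$ be regular on $(l,r)$ and let $0<\rho_1<\rho_2$. The following are equivalent:

\emph{(a)} $X$ has the threshold property at the rates $\rho_1$ and $\rho_2$;

\emph{(b)} $X$ is a diffusion, and $\psi_{\rho_1}$ is convex and satisfies \emph{(\ref{m2})};

\emph{(c)} $X$ has the threshold property at every rate $\rho\ge\rho_1$.
\end{theorem}

\begin{proof}
Clearly (c) implies (a). In steps i)--iii) we assume (a) and prove (b). Let $\psi_1,\psi_2$ be the functions given by Theorem \ref{th3} for the two rates, and let primes denote left derivatives. The processes
\begin{equation}\label{two}
\psi_i(X_t)-\rho_i\int_0^t\psi_i(X_u)\,du,\qquad i=1,2,
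\end{equation}
are local martingales. Since $\psi_1^{-1}$ is concave, $X$ is a semimartingale.

i) We show that $\Delta=\rho_2\psi_2\psi_1'-\rho_1\psi_1\psi_2'$ is bounded below by a positive constant on each compact subinterval of $(l,r)$.

Let $g(t)=\int_0^t(e^{-\rho_1u}-e^{-\rho_2u})\,du$ for $t\in[0,\infty]$. This function is increasing and is positive for $t>0$. Fix $l<z_0<z_1<z_2<r$ and put $\zeta=T_{z_0}(T_{z_2})$. By regularity $\P(\zeta<\infty)>0$, so
\[
\kappa=\E\bigl[e^{-\rho_1\zeta}g(\tau_{z_1}(\zeta)-\zeta)\bigr]>0 .
\]

Let $z_1\le x<y\le z_2$ and $d_i=1-\psi_i(x)/\psi_i(y)$. Consider the successive upcrossings of $[x,y]$, defined by $S_1=T_x$, $R_j=\tau_y(S_j)$ and $S_{j+1}=T_x(R_j)$. Put $n=\sum_j\E e^{-\rho_1S_j}$. By (\ref{ratio2}) for the two rates,
\[
n\,d_1=\E\sum_j\bigl(e^{-\rho_1S_j}-e^{-\rho_1R_j}\bigr)\le1,
\]
\[
n\Bigl(\frac{d_1}{\rho_1}-\frac{d_2}{\rho_2}\Bigr)=\E\sum_je^{-\rho_1S_j}g(R_j-S_j).
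\]
On $\{\zeta<\infty\}$ the process has visited $x$ before $\zeta$. By continuity there is a last index $j$ with $S_j\le\zeta$. Then $R_j>\zeta$, since otherwise $X$ would hit $x$ again on its way from $y$ to $z_0$. It follows that $R_j\ge\tau_{z_1}(\zeta)$. So the last expectation is at least $\kappa$, and
\[
d_1/\rho_1-d_2/\rho_2\ge\kappa/n\ge\kappa d_1 .
\]
Divide by $y-x$ and let $x\uparrow y$. We obtain $\Delta\ge\kappa\rho_1\rho_2\psi_2\psi_1'$ on $(z_1,z_2]$, which proves the claim.

ii) We construct functions $s$ and $v$ such that $s(X_t)$ and $v(X_t)-t$ are local martingales. Consider the linear system
\[
c_1'=\lambda\psi_2',\qquad c_2'=-\lambda\psi_1',\qquad\text{where }\ \lambda=\frac{\rho_1c_1\psi_1'+\rho_2c_2\psi_2'}{\Delta}.
\]
By i), its coefficients are locally bounded Borel functions. For any values prescribed at the point $X_0$, it therefore has a unique locally Lipschitz solution on $(l,r)$, with the equations holding a.e. The function $\nu=\rho_1c_1\psi_1+\rho_2c_2\psi_2$ has derivative $\lambda\Delta-\lambda\Delta=0$ a.e., so it is constant.

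Let $f$ be a primitive of $c_1\psi_1'+c_2\psi_2'$. Then $f'$ has locally bounded variation. Since $c_1'\psi_1'+c_2'\psi_2'=0$, we have $f''(dx)=c_1(x)\psi_1''(dx)+c_2(x)\psi_2''(dx)$. Formula (\ref{IT}) gives
\[
df(X_t)=c_1(X_t)\,d\psi_1(X_t)+c_2(X_t)\,d\psi_2(X_t).
\]
By (\ref{two}), $f(X_t)-\nu t$ is a local martingale.

Let $v$ be such a function with $\nu=1$. Let $s$ be the function obtained from the initial values $(c_1,c_2)=(\rho_2\psi_2,-\rho_1\psi_1)$ at $X_0$, for which $\nu=0$. For this solution $(c_1,c_2)=\gamma\cdot(\rho_2\psi_2,-\rho_1\psi_1)$ everywhere, with a continuous function $\gamma$ and $\gamma(X_0)=1$. A nonzero solution of a linear system never vanishes, so $\gamma>0$. Thus $s'=\gamma\Delta$ is positive and locally bounded away from zero.

iii) Put $N_t=s(X_t)$, and let $\Lambda^y_t$ be the local time of this continuous local martingale. The function $F=v\circ s^{-1}$ has derivative $(v'/s')\circ s^{-1}$, which has locally bounded variation. Put $m=\frac12F''$. Since $F(N_t)-t$ is a local martingale, (\ref{IT}) gives
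\begin{equation}\label{clock}
t=\int\Lambda^y_t\,m(dy),\qquad\text{and hence}\qquad\int_0^t\II_E(N_u)\,du=\int_E\Lambda^y_t\,m(dy)
\end{equation}
for Borel sets $E$.

We have $\E\Lambda^y_\infty>0$ for every $y$ in the range of $s$. Otherwise $(y-N_t)^+$ would be a nonnegative local martingale and would stay at zero after reaching it, contrary to regularity. Taking for $E$ the negative set of $m$, we conclude from (\ref{clock}) that $m\ge0$. Moreover, $m$ charges every open subinterval of the range of $s$, because $N$ spends positive time there with positive probability.

Fix a stopping time $S$ and work on $\{S<\infty\}$. Let $Q_t=\langle N\rangle_{S+t}-\langle N\rangle_S$. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, $N_{S+t}=N_S+\hat w_{Q_t}$, where $\hat w$ is a Wiener process independent of $\F_S$, possibly on an extended space. If $\ell$ is the local time of $N_S+\hat w$, then $\Lambda^y_{S+t}-\Lambda^y_S=\ell^y_{Q_t}$. So (\ref{clock}) gives
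\[
\Gamma(Q_t)=t,\qquad\text{where }\ \Gamma(u)=\int\ell^y_u\,m(dy).
\]
The function $\Gamma$ is continuous and strictly increasing until $N_S+\hat w$ leaves the range of $s$, and each $Q_t$ precedes that time. Therefore
\[
X_{S+t}=s^{-1}\bigl(s(X_S)+\hat w_{\Gamma^{-1}(t)}\bigr),\qquad t\ge0 .
\]
This is the classical construction recalled above, started at $X_S$ and driven by a Wiener process independent of $\F_S$. Taking $S=T_x$ shows that it stays in $(l,r)$ from every initial point $x$. Thus $X$ is a diffusion. By (\ref{ratio2}), $\psi_{\rho_1}$ is proportional to $\psi_1$, and (b) follows.

iv) Assume (b), let $\rho>\rho_1$, and write $\psi_1=\psi_{\rho_1}$. For $x<y$, Jensen's inequality and monotonicity give
\[
\bigl(\E^xe^{-\rho_1T_y}\bigr)^{\rho/\rho_1}\le\E^xe^{-\rho T_y}\le\E^xe^{-\rho_1T_y}.
\]
Use (\ref{ratio2}), take logarithms, divide by the increment of the scale function and let $y\downarrow x$. We obtain
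\begin{equation}\label{jensen}
\frac{\psi_1^+}{\psi_1}\le\frac{\psi_\rho^+}{\psi_\rho}\le\frac{\rho}{\rho_1}\,\frac{\psi_1^+}{\psi_1}.
\end{equation}
By (\ref{feller}) and the second inequality in (\ref{jensen}),
\[
d\Bigl(\frac{\psi_\rho^+}{\psi_1^+}\Bigr)=\frac{\rho\,\psi_\rho\psi_1^+-\rho_1\psi_1\psi_\rho^+}{\psi_1^+\psi_1^-}\,d\mu\ \ge\ 0 .
\]
So $\psi_\rho$ is an increasing convex function of $\psi_1$, and hence is convex. The first inequality in (\ref{jensen}) gives $\psi_\rho(x)/\psi_\rho'(x+0)\le\psi_1(x)/\psi_1'(x+0)$, so $\psi_\rho$ satisfies (\ref{m2}). Theorem \ref{th3}, applied to $\psi_1$ and to $\psi_\rho$, gives (c). \qed
\end{proof}

\end{document}
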